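\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\df}{def}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{No Monte Carlo Method Has a Dimension-independent Rate\\ for Solution Operators of Conservation Laws}
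\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor in the exponent, how many values of the initial condition are needed to evaluate the solution operator of a scalar conservation law on the $d$-dimensional torus. A scheme may be trained offline without limit, may be randomized and adaptive, and may draw new samples for each output point. It only has to be accurate on average. While the solution is classical, $O(\log(1/\eps))$ samples give accuracy $\eps$ in every dimension. For entropy solutions we prove that the worst-case cost is $\eps^{-\Theta(d)}$, even though the solution operator is an $L^1$ contraction. The lower bound is unconditional and already applies to the computation of a single integral of the solution. Versions of it hold with small viscosity and for generic $C^2$ fluxes. For the equation $\partial_tu=2\sum_j\partial_{x_j}\tanh(u-j)$ the cost grows faster than every power of $d$. The proof makes one growing shock compute the size of a maximum matching in a graph while losing only a polynomial factor of the signal.
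\end{abstract}

\section{Introduction}
\label{sec:intro}

High-dimensional partial differential equations (PDEs) are out of reach of meshes, and the methods that replace meshes rely on sampling. The heat equation is evaluated by a Gaussian average, and many semilinear equations by nested averages \cite{HJK}. For neural networks too, the usual way to prove that the curse of dimensionality is avoided is to emulate such a Monte Carlo method \cite{HJKN,MS}.

Operator learning adds an offline phase. One invests once in a given PDE and hopes to handle each new initial value at a small fraction of the cost of a direct solver. Gaby and Ye \cite{GY}, continuing \cite{GYZ}, pursue this goal in high dimension by learning a control field on the parameters of a neural network. They test it on three equations. For two of them, the heat equation and a Hamilton--Jacobi--Bellman equation, reference solutions come from Gaussian averages. The third is the periodic conservation law
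\begin{equation}
\label{eq:tanh}
\partial_tu=2\sum_{j=1}^d\partial_{x_j}\tanh u .
\end{equation}
There the test data depend on one variable only, so that a mesh can supply the reference, and the computation stops when shocks first appear. How to treat shocks is one of the questions with which \cite{GY} closes.

Behind it lies a more basic question. \emph{Can any method, trained or not, evaluate solutions of high-dimensional conservation laws after shocks form at a rate that does not depend on the dimension?} There is a good reason to hope so. The usual exponential lower bounds hide a tiny bump in the data and arrange that it changes the answer. For a periodic conservation law this is impossible, since the solution operator is a contraction in $L^1$. If two solutions with values in $[0,1]$ differ by $\eps$ on average, their initial values differ on a set of measure at least $\eps$, and $O(1/\eps)$ random samples tell them apart.

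We show that the answer is nevertheless no. The contributions are the following.
\begin{enumerate}
\item We construct fluxes for which every sampling scheme with mean error $\eps$ needs $\eps^{-\Omega(d)}$ values of the initial condition per output point (Theorem \ref{thm:main}). A mesh needs $\eps^{-O(d)}$, and a classical solution needs $O(\log(1/\eps))$.
\item We show that a shock of an equation with constant coefficients can execute an arbitrary program of additions and comparisons on a grid (Theorem \ref{thm:shock}). The result appears in an integral of the solution. It is attenuated only by a fixed power of the size of the program, whatever the dimension.
\item We extend the lower bound to generic fluxes and to viscous equations. We also show that \eqref{eq:tanh} has polynomial cost, and that this fails once the $j$th copy of $\tanh$ is shifted by $j$.
\end{enumerate}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:method} defines the cost and describes the construction. Section \ref{sec:theory} proves the main theorem from two results whose proofs are in the appendices. Section \ref{sec:applications} gives applications, and Section \ref{sec:conclusion} states what remains open.

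\section{Related Work}
\label{sec:related}

\paragraph{Sampling methods and their limits}
Counting function values is the standard cost model of information-based complexity \cite{NW}. Heinrich \cite{Heinrich} studied the randomized complexity of linear elliptic problems in this model. Multilevel Picard methods have cost polynomial in $d$ and $1/\eps$ for classes of semilinear heat equations, including gradient-dependent ones \cite{HJK}. They need diffusion, and their bounds grow at least exponentially with the time horizon. Classical exponential lower bounds for nonlinear problems, such as that for dynamic programming \cite{CT}, use fooling functions and concern deterministic algorithms or the maximum norm.

\paragraph{Solution operators and conservation laws}
Lanthaler and Stuart \cite{LS} bound from below the size of networks that approximate general operators. For conservation laws, De Ryck and Mishra \cite{DM} avoid the curse in the number of \emph{parameters} of the data and the flux, in one space dimension. Multilevel Monte Carlo methods \cite{FLM} sample random data but solve each instance on a mesh. Cao, Li and Li \cite{CLL} prove error bounds for a neural method in the presence of shocks in $d$ dimensions, with width $O(h^{-(d+1)})$ at resolution $h$. The query complexity of entropy production in one space dimension is studied in \cite{Q}.

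\paragraph{Differences between our result and existing ones}
We know of no earlier lower bound for randomized evaluation of entropy solutions in the mean whose exponent grows with the space dimension. The source of hardness in our proof is a theorem of Behnezhad, Roghani and Rubinstein \cite{BRR} on estimating maximum matchings, which we use as a black box. We also borrow polygonal fluxes from Dafermos \cite{Dafermos} and routing through random intermediate points from Valiant \cite{Valiant}. The links of entropy solutions with rearrangement and with sticky collisions are due to Brenier \cite{Brenier} and Brenier and Grenier \cite{BG}. Comparator circuits were related to matching problems by Mayr and Subramanian \cite{MayrS}, and our iteration is in the spirit of the local balancing of Awerbuch and Leighton \cite{AL}. The new part is the passage from an unknown graph to a periodic entropy solution with polynomial loss. A contraction cannot restore a weakened signal, so a simulation that lost a constant factor at every step would be useless here.

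\section{Proposed Method}
\label{sec:method}

\subsection{Solution operator and its sampling cost}

Let $\Tbb^d=\Rbb^d/\Zbb^d$, let $I$ be a compact interval, and let $f:I\to\Rbb^d$ be Lipschitz. We write $\Scal^f_tg=u(\cdot,t)$ for the entropy solution of
\begin{equation}
\label{eq:pde}
\partial_tu+\nabla\cdot f(u)=0,\qquad u(\cdot,0)=g .
\end{equation}
This is the weak solution, continuous in time with values in $L^1_{\rm loc}$, such that
\[
\partial_t(u-\kappa)_++\nabla\cdot\big[\one_{u>\kappa}(f(u)-f(\kappa))\big]\le0\qquad\text{for all }\kappa\in I .
\]
By Kru\v{z}kov's theory \cite{Kruzkov,BP}, $\Scal_t^f$ preserves order, commutes with translations, and contracts $L^1$ distances. Its speed of propagation is at most the Lipschitz constant of $f$. On $\Tbb^d$ we also use the estimates of Kuznetsov \cite{Kuznetsov} and Bouchut and Perthame \cite{BP},
\begin{equation}
\label{eq:stability}
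\|\Scal_1^fg-\Scal_1^{\tilde f}g\|_1\le C_d\big(\|f-\tilde f\|_\infty\TV(g)\big)^{1/2},\qquad
\|\Scal_1^fg-u^\nu(\cdot,1)\|_1\le C_d\sqrt\nu\,\TV(g),
\end{equation}
where $u^\nu$ solves \eqref{eq:pde} with $\nu\Delta u$ on the right-hand side. Finally, if $A$ is an integer $n\times d$ matrix of rank $n$, then $x\mapsto Ax$ carries the uniform measure on $\Tbb^d$ to that on $\Tbb^n$, and
\begin{equation}
\label{eq:lift}
\Scal^f_t(g\circ A)=(\Scal_t^{Af}g)\circ A .
\end{equation}

\begin{definition}[Sampling cost]
A sampling scheme is a randomized algorithm that receives $x\in\Tbb^d$, evaluates $g$ at adaptively chosen points, and returns a number $\Acal(g,x)$. The cost $N_f(L,\eps)$ is the least $N$ such that some scheme using at most $N$ evaluations satisfies
\[
\mathbb E\int_{\Tbb^d}|\Acal(g,x)-\Scal_1^fg(x)|\,dx\le\eps\qquad\text{for every $L$-Lipschitz }g:\Tbb^d\to I .
\]
\end{definition}

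The scheme may depend on $f$, $L$ and $\eps$ in any way, and all computation is free. The method of \cite{GY} is an example: it trains a control field, fits the initial parameters to samples of $g$, integrates, and evaluates the network at $x$. The definition allows more, since the samples may depend on $x$. If they had to be the same for all $x$, a scheme would have to reconstruct $g$, and even linear transport would have exponential cost. In our model linear transport costs one sample, so a lower bound reflects the dynamics alone.

\subsection{Proposed shock construction}

Let $\Gamma=\prod_{l=1}^n\Zbb/M_l\Zbb$ be a periodic grid of \emph{cells}, with every $M_l$ divisible by $4$.

\begin{definition}[Sorting program]
A sorting program is a sequence $(e_i,E_i,a_i)$, $1\le i\le K$, executed as in Algorithm \ref{alg:program}. Here $e_i$ is a signed coordinate vector, $E_i\subset\Gamma$ lies in one residue class modulo $4\Zbb^n$, and $a_i:\Gamma\to\Rbb$. Its schedule is $(e_1,\dots,e_K)$. It has size at most $B$ if $K\le B$ and $|z|\le B$ throughout the execution. A cell query at $\xi$ returns $a_i(\xi)$ and $\one_{E_i}(\xi)$ for all $i$.
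\end{definition}

\begin{algorithm}[h]
\caption{Execution of a sorting program}
\label{alg:program}
\begin{algorithmic}[1]
\Require{$(e_i,E_i,a_i)$ for $1\le i\le K$.}
\Ensure{$\val=|\Gamma|^{-1}\sum_{\xi\in\Gamma}z(\xi)_+$.}
\State $z\gets0$.
\For{$i=1,\dots,K$}
\State $z\gets z+a_i$.
\State For each $\xi\in E_i$ with $z(\xi)<z(\xi+e_i)$, exchange these two entries.
\EndFor
\end{algorithmic}
\end{algorithm}

We store $z$ as a small corrugation of a strong shock $y=Y(x)$ in $n+1$ dimensions. Weak discontinuities fall onto this shock one after another and are absorbed. One that falls vertically adds a prescribed function to $Y$. We use it to add $a_i$ and to raise a ramp under each pair $\{\xi,\xi+e_i\}$ with $\xi\in E_i$. The next one is flat and arrives parallel to the ramps. It conserves mass on every line in its direction of motion and leaves the solution monotone on that line. This sorts the two entries on each ramp. The ramps become slightly less steep at every step, which keeps the absorbed discontinuities from detaching again. All cells are processed at once, and the corrugation keeps its amplitude.

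\section{Theoretical Advances}
\label{sec:theory}

We begin with two elementary upper bounds. The \emph{rank} of a $C^1$ flux is the dimension of the affine hull of $f'(I)$.

\begin{proposition}
\label{prop:upper}
Let $f\in C^1(I;\Rbb^d)$ have rank $r$ and $|f'|\le\ell$, and let $0<\eps\le\min(L,|I|)$.
\begin{enumerate}
\item[(i)] If the solution is $C^1$ up to time $1$, then $\lceil\log_2(|I|/\eps)\rceil$ samples determine $\Scal_1^fg(x)$ within $\eps$.
\item[(ii)] In general, $N_f(L,\eps)\le\big(6d^{3/2}(1+\ell)L/\eps\big)^r$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The solution is constant on characteristics, so $\Scal^f_1g(x)$ is the only zero of $v\mapsto v-g(x-f'(v))$. This function is nonpositive at the left end of $I$ and nonnegative at the right end. Use bisection.

(ii) Replace $g$ by its piecewise constant interpolant $\tilde g$ on the grid of width $1/m$, where $m=\lceil\sqrt dL/\eps\rceil$, and return $\Scal_1^f\tilde g(x)$. By contraction the mean error is at most $\eps$. If $f'(I)\subset a+V$ with $\dim V=r$, then in the frame moving with velocity $a$ the equation acts separately on the translates of $V$. For almost every $x$ we therefore need $\tilde g$ only on the part of $x-a+V$ within distance $1+\ell$ of $x$. At most $H=d(2(1+\ell)m+1)$ grid hyperplanes meet this set, and they cut it into at most $(H+1)^r$ pieces.
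\end{proof}

The lower bound rests on two results. The first says that shocks execute sorting programs. From now on $C$ denotes constants that depend only on the dimension of the grid, unless stated otherwise.

\begin{theorem}
\label{thm:shock}
Fix $n\ge2$. Let $B$ be a sufficiently large integer divisible by all $M_l$, and fix a schedule of length at most $B$. There are a slab $\Omega\subset\Tbb^{n+1}$ and a smooth flux $\phi:\Rbb\to\Rbb^{n+1}$, supported in $[1/2,3]$, with $|\phi'|\le2$ and $|\phi''|\le B^{40}$, that have the following property. To every program of size at most $B$ with this schedule corresponds a $B^{21}$-Lipschitz function $\bar g:\Tbb^{n+1}\to[1,2]$ such that
\begin{enumerate}
\item[(i)] each value of $\bar g$ can be computed from at most $CB$ cell queries;
\item[(ii)] $\displaystyle\Big|\,2B^7-B^{18}\int_\Omega\Scal_1^\phi\bar g-\val\Big|\le C/B$.
\end{enumerate}
\end{theorem}

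Appendix \ref{appx:A} contains the proof. What matters is that the powers of $B$ do not depend on $n$. The second result, proved in Appendix \ref{appx:B}, says that the value of a program is expensive to estimate.

\begin{proposition}
\label{prop:hard}
There is an absolute constant $c_0>0$ with the following property. Fix $k\ge400$, let $\Delta$ be a sufficiently large power of $2$, and let $\Gamma=(\Zbb/\Delta\Zbb)^k\times\Zbb/\Delta^3\Zbb$. There is a schedule of length at most $\Delta^{21}$ such that any randomized algorithm that estimates $\val$ within $1$ with probability at least $0.9$, for every program of size at most $\Delta^{21}$ with this schedule, makes at least $\Delta^{c_0k-4}$ cell queries in the worst case.
\end{proposition}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
There are absolute constants $c>0$ and $d_0$ such that the following hold for every $d\ge d_0$.
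\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1)$ there is $f:[0,1]\to\Rbb^d$ with $\|f\|_{C^{1,\gamma}}\le1$ such that, for all small $\eps$,
\[
\eps^{-c(1-\gamma)d}\le N_f(1,\eps)\le C\eps^{-d}.
\]
\item[(ii)] There is $f:[0,1]\to\Rbb^d$ with $\|f\|_{C^2}\le1$ such that, for all large $L$,
\[
L^{cd}\le N_f(L,1/L)\le CL^{2d}.
\]
Moreover $f(0)=f'(0)=f''(0)=0$, and for each $\rho>0$ the lower bound holds, for all large $L$, for data with values in $[0,\rho]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{prop:upper}. For the lower bounds put $k=d-2$ and $n=d-1$. Let $\Delta$ be a large power of $2$ and $B=\Delta^{21}$. Apply Theorem \ref{thm:shock} to the grid and schedule of Proposition \ref{prop:hard}.

Suppose a scheme with $N$ samples has mean error at most $B^{-19}$ for the flux $\phi$ and all the data $\bar g$. We may clip its output to $[1,2]$. Average $\one_\Omega(x)\Acal(\bar g,x)$ over $B^{38}$ independent runs at uniform points $x$. This estimates $\int_\Omega\Scal_1^\phi\bar g$ with expected error at most $3B^{-19}$. By Theorem \ref{thm:shock}(ii) we obtain $\val$ with expected error at most $C/B$, hence within $1$ with probability at least $0.9$. By Theorem \ref{thm:shock}(i) we have used at most $NB^{40}$ cell queries. Proposition \ref{prop:hard} gives
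\begin{equation}
\label{eq:base}
N\ge\Delta^{c_0(d-2)-4}B^{-40}\ge B^{c_1d},\qquad c_1=c_0/42,
\end{equation}
provided $d_0$ is large enough.

Next we rescale. For $\alpha>0$ and a positive integer $D$ set
\[
f_\Delta(v)=\frac\alpha D\,\phi(v/\alpha),\qquad g(x)=\alpha\bar g(Dx).
\]
Then $\Scal_1^{f_\Delta}g(x)=\alpha(\Scal_1^\phi\bar g)(Dx)$. A scheme for the rescaled problem gives one for the original problem when it is run at a random preimage of the output point. So \eqref{eq:base} holds for the rescaled problem at mean error $\alpha B^{-19}$. The flux $f_\Delta$ is supported in $[\alpha/2,3\alpha]$, and
\[
|f_\Delta'|\le\frac2D,\qquad|f_\Delta''|\le\frac{B^{40}}{\alpha D},\qquad\operatorname{Lip}(g)\le\alpha DB^{21}.
\]

For (i), take $D=B^{\lceil62/(1-\gamma)\rceil}$ and $\alpha=1/(DB^{21})$. The data are $1$-Lipschitz, and the tolerated error is at least $B^{-103/(1-\gamma)}$. The $\gamma$-H\"older seminorm of $f_\Delta'$ is at most $(4/D)^{1-\gamma}B^{61\gamma}\le4/B$.

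For (ii), take $D=B^{42}$ and $\alpha=1/B$. The data are $B^{62}$-Lipschitz, the tolerated error is $B^{-20}$, and $|f''_\Delta|\le1/B$.

In both cases let $f=\sum_\Delta f_\Delta$, summed over all sufficiently large powers of $2$. The series converges in the required norm, which is at most $1$, and $f$ has the stated behavior at $0$. The intervals $[\alpha/2,3\alpha]$ are disjoint and shrink to $0$, so $f=f_\Delta$ on the range of the data belonging to $\Delta$. Given $\eps$ or $L$, choose the largest $\Delta$ with $B^{103/(1-\gamma)}\le1/\eps$ or $B^{62}\le L$, respectively. Consecutive values of $B$ have ratio $2^{21}$, so \eqref{eq:base} gives both lower bounds with $c=c_1/104$.
\end{proof}

\begin{remark}
The proof uses the scheme only to estimate the integral of the solution over a union of parallel slabs, and this set does not depend on $g$. The lower bounds therefore apply to the computation of that one number with the same expected error. For classical solutions it costs $O(\eps^{-2}\log(1/\eps))$ samples in every dimension.
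\end{remark}

\begin{remark}
In terms of convergence, part (i) says that no Monte Carlo method has order better than $O(1/d)$ on the unit Lipschitz ball. Adding zero components to $f$ preserves the lower bounds. Together with Proposition \ref{prop:upper}, this shows that the worst exponent among fluxes of rank at most $r$ is $\Theta(r)$ for $d_0\le r\le d$.
\end{remark}

\section{Applications}
\label{sec:applications}

\subsection{Hyperbolic PDE with $\tanh$ flux}

Equation \eqref{eq:tanh} has rank one. We compare it with
\begin{equation}
\label{eq:shifted}
\partial_tu=2\sum_{j=1}^d\partial_{x_j}\tanh(u-j).
\end{equation}

\begin{corollary}
Consider $d^2$-Lipschitz data $g:\Tbb^d\to[0,d]$ and mean error $1$. For \eqref{eq:tanh}, $O(d^4)$ samples suffice, with or without shocks. For \eqref{eq:shifted}, the number of samples needed grows faster than every power of $d$.
\end{corollary}
\begin{proof}
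The first claim is Proposition \ref{prop:upper}(ii). For the second, fix $n\ge d_0$ and let $f:[0,1]\to\Rbb^n$ be the flux of Theorem \ref{thm:main}(ii). Constants in this proof depend only on $n$. The flux $F$ of \eqref{eq:shifted} has components
\[
F_j(u)=-2\tanh(u-j)=2-4\cdot\one_{u\ge j}+O(e^{-2|u-j|}).
\]
Put $m_j=\lfloor-d\,f(j/d)/4\rfloor\in\Zbb^n$, and let $A$ have columns $m_j-m_{j-1}$ for $1\le j\le d$. Its entries lie in $\{-1,0,1\}$. By telescoping,
\[
AF(u)=d\,f(u/d)+\text{const}+O(1)\qquad\text{on }[0,d].
\]
This remains true when the first $n$ columns are replaced by the identity matrix, so we may assume that $A$ has rank $n$.

Let $L=d^{1/4}$ and let $\bar g:\Tbb^n\to[0,1]$ be $L$-Lipschitz. For large $d$ the function $g=d\,\bar g\circ A$ has Lipschitz constant at most $dL\sqrt{nd}\le d^2$. By \eqref{eq:lift} and \eqref{eq:stability},
\[
\big\|d^{-1}\Scal_1^Fg-(\Scal_1^f\bar g)\circ A\big\|_1\le C(L/d)^{1/2}.
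\]
Given an output point in $\Tbb^n$, run a scheme for \eqref{eq:shifted} at a uniformly random preimage under $A$ and divide by $d$. The mean error is at most $1/d+Cd^{-3/8}\le1/L$. The scheme therefore uses at least $d^{cn/4}$ samples for all large $d$, and $n$ is arbitrary.
\end{proof}

\subsection{Semilinear parabolic equations}

\begin{corollary}
Let $f$ be as in Theorem \ref{thm:main}(ii). For large $L$ and $0<\nu\le L^{-5}$, every scheme for $\partial_tu+\nabla\cdot f(u)=\nu\Delta u$ with mean error $1/L$ on $L$-Lipschitz data uses at least $(L/2)^{cd}$ samples.
\end{corollary}
\begin{proof}
By \eqref{eq:stability} the scheme solves \eqref{eq:pde} with mean error $2/L$. Apply the theorem with $L/2$.
\end{proof}

Take $\nu=L^{-5}$ and pass to $u(\nu x,\nu t)$. This gives the equation $\partial_tu=\Delta u-f'(u)\cdot\nabla u$ on $\Rbb^d$, with $\|f\|_{C^2}\le1$, $1$-Lipschitz data and horizon $T=L^5$. So no method evaluates solutions of this class with a number of samples polynomial in $d$, $T$ and $1/\eps$ together. Superpolynomial growth in $T$ is unavoidable even when the evolution is uniformly parabolic, order preserving and contractive.

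\subsection{Generic fluxes}

\begin{corollary}
Let $d>d_0$. For all $f$ in a dense $G_\delta$ subset of $C^2([0,1];\Rbb^d)$, there are arbitrarily large $L$ with $N_f(L,1/L)\ge L^{cd/2}$.
\end{corollary}
\begin{proof}
Let $f_*$ be the flux of Theorem \ref{thm:main}(ii) in dimension $d-1$, and let $f_0\in C^2$ be arbitrary. Choose a rational vector $b$ close to $f_0''(0)$, an integer $(d-1)\times d$ matrix $A$ of full rank with $Ab=0$, and a right inverse $A^+$ of $A$. Since $f_*$ vanishes to second order at $0$, a cutoff at a small scale $\rho$ produces a flux $f$, as close to $f_0$ in $C^2$ as we like, with
\[
f(v)=f_0(0)+vf_0'(0)+\tfrac12v^2b+A^+f_*(v)\qquad(0\le v\le\rho).
\]
On $[0,\rho]$ the flux $Af$ differs from $f_*$ by an affine function, which only translates solutions. By \eqref{eq:lift}, for all large $L$,
\[
N_f(L,2/L)\ge\big(L/\max(2,\|A\|)\big)^{c(d-1)}\ge L^{cd/2}.
\]
By \eqref{eq:stability}, $f$ then lies in the interior $O_L$ of $\{\tilde f:N_{\tilde f}(L,1/L)\ge L^{cd/2}\}$. Thus $\bigcup_{L\ge m}O_L$ is open and dense for every $m$, and Baire's theorem applies.
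\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Before shocks form, the solution operator of a scalar conservation law can be evaluated from logarithmically many samples in any dimension. Afterwards the exponent of the cost can be proportional to the dimension, as it is for a mesh. Offline training, adaptivity, randomization and averaging of the error do not change this. A scheme that is efficient through shocks must use further structure, such as the low rank of the flux in \eqref{eq:tanh}.

The result has limits. Our $c$ is small and our $d_0$ is large, so we say nothing about dimension ten. We do not reach the endpoint of a fixed $C^2$ flux together with a fixed Lipschitz ball, where a dimension-independent rate is still conceivable. We also do not know the exponent for a fixed analytic flux such as $(u^2,\dots,u^{d+1})$. Finally, our bounds concern data seen through samples. They do not apply to a solver that is handed the weights of a small network representing $g$ exactly.

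\appendix

\section{Proof of Theorem \ref{thm:shock}}
\label{appx:A}

We work on $X\times\Rbb$, where $X=\prod_l\Rbb/M_l\Zbb$ carries Lebesgue measure normalized to total mass one. Points are written $(x,y)$, and $\epi Y=\{y\ge Y(x)\}$. For $\beta\in\Rbb^n$, the lines $\sigma\mapsto(x+\sigma\beta,\sigma)$ give measure preserving coordinates $(x,\sigma)$. For bounded $Y$ define
\[
\Pi_\beta Y(x)=\int_\Rbb\big(\one_{\sigma<Y(x+\sigma\beta)}-\one_{\sigma<0}\big)\,d\sigma .
\]
Then $\Pi_0Y=Y$ and $|\Pi_\beta Y|\le\|Y\|_\infty$. If $Y$ is Lipschitz and $\beta\cdot\nabla Y\le1$, then $\one_{\epi Y}$ is nondecreasing along $(\beta,1)$, and $\epi Y$ meets each of these lines in $\{\sigma\ge\Pi_\beta Y(x)\}$.

The first lemma realizes a given sequence of fronts by collisions.

\begin{lemma}
\label{lem:collide}
Let $\beta_1,\dots,\beta_J\in\Rbb^n$ satisfy $|\beta_j|\le1$, and let $Q\ge500J^2$ and $T=100QJ$. There are a $2$-Lipschitz flux $\varphi:[0,Q+J]\to\Rbb^{n+1}$ with $\varphi(0)=0$ and vectors $p,r_1,\dots,r_J$ with $|p|\le Q$, depending only on $Q$ and the $\beta_j$, such that the following holds. Let $Y_0=0,Y_1,\dots,Y_J:X\to[-3,3]$ be Lipschitz functions with
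\begin{enumerate}
\item[(a)] $\beta_i\cdot\nabla Y_j\le1$ a.e.\ whenever $i\le j$;
\item[(b)] $\|\Pi_{\beta_j}Y_j-\Pi_{\beta_j}Y_{j-1}\|_1\le\delta$ whenever $\beta_j\ne0$.
\end{enumerate}
Put $W_j=Y_j-Y_{j-1}$ if $\beta_j=0$, and $W_j=0$ otherwise. Then
\[
U_0=Q\one_{y\ge0}+\sum_{j=1}^J\one_{r_j+\epi((Q+j-1)W_j)}
\]
satisfies $\|\Scal_T^\varphi U_0-(Q+J)\one_{p+\epi Y_J}\|_1\le J(2Q\delta+3)$.
\end{lemma}

\begin{proof}
Set $b_j=(\beta_j,1)$, $q_j=Q+j$, $\tau=100Q$ and $t_j=j\tau$. Starting from $\lambda_0=p_0=0$, define
\[
\lambda_j=\lambda_{j-1}-\frac{b_j}{q_j},\qquad p_j=p_{j-1}+\tau\lambda_{j-1}-\frac{\tau}{2q_j}b_j .
\]
Then $|\lambda_j|\le2J/Q$ and $|p_j|\le300J^2$. Let $p=p_J$. Let $\varphi$ be piecewise affine with nodes $0,q_0,\dots,q_J$ and values $\varphi(0)=0$, $\varphi(q_j)=q_j\lambda_j$. Its slope is $0$ on $[0,q_0]$ and $\lambda_{j-1}-b_j$ on $[q_{j-1},q_j]$. Define
\[
\Sigma_j(t)=p_{j-1}+(t-t_{j-1})(\lambda_{j-1}-b_j)+\epi\big(\tau/2+q_{j-1}W_j\big),
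\]
\[
U_j=q_j\one_{p_j+\epi Y_j}+\sum_{i>j}\one_{\Sigma_i(t_j)} .
\]
For $j=0$ this has the stated form and determines the $r_j$. By contraction it suffices to prove
\begin{equation}
\label{eq:onestep}
\|\Scal_\tau^\varphi U_{j-1}-U_j\|_1\le q_j\delta+3 .
\end{equation}
Fix $j$ and write $q=q_{j-1}$ and $\Pi=\Pi_{\beta_j}$. In the first two steps we measure time from $t_{j-1}$ and use the frame whose origin starts at $p_{j-1}$ and moves with velocity $\lambda_{j-1}$. On $[0,q+1]$ the flux in this frame is
\[
\varphi(v)-v\lambda_{j-1}=-(v-q)_+b_j+\zeta(v).
\]
Here $\zeta$ vanishes at $0$ and on $[q,q+1]$, and $\zeta(q_i)=q_i\sum_{i<l<j}b_l/q_l$ for $i<j$. Hence every value of $\zeta$ is a nonnegative combination of $b_1,\dots,b_{j-1}$.

\emph{Step 1: the collision without $\zeta$.}
Let $w$ be the entropy solution with flux $-(v-q)_+b_j$ and data
\[
w_0=q\one_{\epi Y_{j-1}}+\one_{\epi(\tau/2+qW_j)}.
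\]
This problem is one-dimensional on each line parallel to $b_j$. Since $\beta_j=0$ or $W_j=0$, the second term jumps exactly once on such a line, at $\sigma_0=\tau/2+qW_j\ge38Q$. Below $\sigma_0$ we have $w_0\in\{0,q\}$. We claim that $w=w_0$ for $\sigma<\omega(t)$ and $w=q+1$ for $\sigma>\omega(t)$, where
\[
\int_{\omega(t)}^{\sigma_0}(q+1-w_0)\,d\sigma=t .
\]
Indeed, let $\mathfrak m$ be the measure $dt$ on the curve $\sigma=\omega(t)$. The function just described satisfies $\partial_tw=\mathfrak m=\partial_\sigma(w-q)_+$. For $0\le\kappa\le q+1$, the left side of its entropy inequality is
\[
\Big(\frac{q+1-\max(w_0,\kappa)}{q+1-w_0}-\min(1,q+1-\kappa)\Big)\mathfrak m\le0,
\]
because $q+1-w_0\ge1$. This proves the claim.

Once $\omega(t)\le-3$, its defining relation reads $\sigma_0-\omega+q(\Pi Y_{j-1}-\omega)=t$. We have $|\Pi Y_{j-1}+W_j|\le3$ and $\tau/(2q_j)\ge25$. So this regime is reached before time $\tau$, and
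\begin{equation}
\label{eq:front}
w(\cdot,\tau)=q_j\one_{\sigma>\omega(\tau)},\qquad\omega(\tau)=\frac{q}{q+1}\big(\Pi Y_{j-1}+W_j\big)-\frac\tau{2q_j}.
\end{equation}

\emph{Step 2: $w$ is also the entropy solution for the full flux.}
Since $\zeta(w)=0$, it is a weak solution. Adding $\zeta$ affects the entropy inequality only for $0<\kappa<q$, where it contributes $-\zeta(\kappa)\cdot\nabla\one_{w>0}$. It is therefore enough that $\one_{w>0}$ be nondecreasing along $b_l$ for all $l<j$ and at all times.

If $\beta_j\ne0$, then $W_j=0$, and $w_0$ is nondecreasing along these directions by (a). Order preservation and translation invariance give the same for $w$. If $\beta_j=0$, Step 1 shows that $\{w>0\}$ is, up to a null set, the epigraph of
\[
\min\Big(Y_{j-1},\ \frac{qY_j+\tau/2-t}{q+1}\Big).
\]
By (a), both functions have derivative at most $1$ along $\beta_l$, and so does their minimum.

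\emph{Step 3: the later discontinuities do not interfere.}
Return to the original coordinates. For $0\le t\le T$, the height of $\partial\Sigma_i(t)$ differs from $(i-\frac12)\tau-t$ by at most $12Q+500J^2\le13Q$. So these surfaces stay apart from each other, and for $i>j$ and $t\le t_j$ they lie above height $37Q$. The origin of the moving frame has height at most $Q$, so $w=q_j$ at all points of $\Sigma_j(t)$ above height $Q+3$. Hence near $\partial\Sigma_i(t)$, $i>j$, the function $w+\sum_{i>j}\one_{\Sigma_i(t)}$ takes only the values $q_{i-1}$ and $q_i$. Between them $\varphi$ is affine, with slope equal to the velocity of $\Sigma_i$. Away from these surfaces the function is either $w$ or locally constant. It is thus the entropy solution on $[t_{j-1},t_j]$ with data $U_{j-1}$.

At time $t_j$ we compare it with $U_j$ line by line. By (a) with $i=j$ and the definition of $p_j$, the first term of $U_j$ jumps once, at $\Pi Y_j-\tau/(2q_j)$ in the moving frame. By \eqref{eq:front} and (b), this position is within $\delta+3/q_j$ of $\omega(\tau)$ in $L^1(X)$. The jump has size $q_j$, which proves \eqref{eq:onestep}.
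\end{proof}

The second lemma turns a program into fronts. Put
\[
\eta=B^{-3},\qquad h=B^{-7},\qquad s_i=2-i/K\quad(1\le i\le K).
\]
Identify a function $z$ on $\Gamma$ with the function on $X$ that equals $z(\xi)$ on the unit cube centered at $\xi$. Let $\hat z(x)$ be its average over $x+[-\eta,\eta]^n$. If $|z|\le B$, every partial derivative of $h\hat z$ is bounded by $hB/\eta=\eta$.

\begin{lemma}
\label{lem:fronts}
Let $J=2K+1$, let $\beta_{2i}=e_i/s_i$, and let $\beta_j=0$ for odd $j$. For a program of size at most $B$ with states $z_0,\dots,z_K$, there are fronts satisfying the hypotheses of Lemma \ref{lem:collide} with $\delta=8n\eta hB$ and $Y_J=h\hat z_K$. Their partial derivatives are bounded by $3$. Each value $W_j(x)$ is determined by at most $C$ cell queries near $x$.
\end{lemma}

\begin{proof}
For step $i$, decompose vectors as $x=x_\parallel e_i+x_\perp$. Let $\psi$ be the odd function with $\psi(t)=(\min(t,2-4\eta-t))_+$ for $t\ge0$, and let $\chi(x_\perp)=\min\big(1,(\frac32-2\eta-|x_\perp|_\infty)_+\big)$. Let $P_i$ be the sum of the copies of the ramp
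\[
s_i\,\psi(x_\parallel)\chi(x_\perp)
\]
centered at the points $\xi+e_i/2$, $\xi\in E_i$. Their supports are disjoint because $E_i$ lies in one class modulo $4\Zbb^n$. So $P_i$ and all its partial derivatives are bounded by $s_i$. Define
\[
Y_{2i-1}=P_i+h(\hat z_{i-1}+\hat a_i),\qquad Y_{2i}=P_i+h\hat z_i,\qquad Y_J=h\hat z_K .
\]
With $P_0=0$ we have $W_{2i-1}=P_i-P_{i-1}+h\hat a_i$ and $W_J=-P_K$. These functions do not involve the states, and they depend on the program only locally.

\emph{Condition (a).} The partial derivatives of $Y_{2i-1}$ and $Y_{2i}$ are bounded by $s_i+\eta$, which is at most $s_{i'}$ for $i'<i$. Those of $Y_J$ are bounded by $\eta$. It remains to show $\partial_{e_i}Y_{2i}\le s_i$. Consider the boxes $\{|x_\parallel|<1-\eta,\ |x_\perp|_\infty<\frac12-\eta\}$ around the centers of the ramps. Inside such a box, $\hat z_i$ involves only the entries $z_i(\xi)\ge z_i(\xi+e_i)$, so $\partial_{e_i}\hat z_i\le0$. Outside the boxes $\psi'\le0$ or $\chi\le1-\eta$, so $\partial_{e_i}P_i\le s_i-\eta$. The bound follows in both cases.

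\emph{Condition (b).} The difference $\Pi_{\beta_{2i}}Y_{2i}-\Pi_{\beta_{2i}}Y_{2i-1}$ is the integral of $\one_{y<Y_{2i}}-\one_{y<Y_{2i-1}}$ along lines parallel to $(e_i,s_i)$. Call $\xi+[-\frac12+2\eta,\frac12-2\eta]^n$ the core of $\xi$. The integrand vanishes over the cores of cells that take part in no exchange. If the entries at $\xi\in E_i$ and $\xi+e_i$ are exchanged, then for $x$ in the core of $\xi$ we have $P_i(x+e_i)=P_i(x)+s_i$, and therefore
\[
Y_{2i}(x+e_i)=Y_{2i-1}(x)+s_i,\qquad Y_{2i-1}(x+e_i)=Y_{2i}(x)+s_i .
\]
Translation by $(e_i,s_i)$ reverses the sign of the integrand, so the contributions of the two cores cancel on every line. The complement of the cores has measure at most $4n\eta$, and $|Y_{2i}-Y_{2i-1}|\le2hB$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shock}]
Apply Lemma \ref{lem:collide} with $Q=B^9$ to these fronts. Then $J\le3B$ and $T\le300B^{10}$, and $\varphi$, $p$ and the $r_j$ depend only on $B$ and the schedule. Let $y_0$ be the last coordinate of $p$, and let $q_J=Q+J$. We have
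\[
J(2Q\delta+3)/q_J\le Ch/B,\qquad|Y_J|\le1,\qquad\|\hat z_K-z_K\|_1\le C\eta B .
\]
Since $\int_0^1\one_{y\ge Y_J}\,dy=1-(Y_J)_+$, it follows that
\begin{equation}
\label{eq:readout}
\frac1{q_J}\int_X\int_{y_0}^{y_0+1}\Scal^\varphi_TU_0\,dy\,dx=1-h\val+O(h/B).
\end{equation}

Let $\Lambda=B^{11}$, a multiple of every $M_l$. Restrict $U_0$ to $|y|<\Lambda/2$ and extend it $\Lambda$-periodically in $y$. The speed of propagation is at most $2$, so \eqref{eq:readout} is unchanged. For $x\in\Tbb^{n+1}$ and $0\le v\le q_J$ define
\[
g_0(x)=1+\frac{U_0(\Lambda x)}{q_J},\qquad\phi_0\Big(1+\frac v{q_J}\Big)=\frac{T\varphi(v)}{q_J\Lambda},\qquad\Omega=\{y_0\le\Lambda x_{n+1}\le y_0+1\}.
\]
Then $\Scal_1^{\phi_0}g_0(x)=1+q_J^{-1}(\Scal_T^\varphi U_0)(\Lambda x)$, and \eqref{eq:readout} becomes
\begin{equation}
\label{eq:readout2}
\int_\Omega\Scal_1^{\phi_0}g_0=2B^{-11}-B^{-18}\val+O(B^{-19}).
\end{equation}

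It remains to smooth. The function $g_0$ has two flat jumps of size at most $1$, and $J$ jumps of size $1/q_J$ across graphs of slope at most $CQ$. Hence $\TV(g_0)\le CB$. Let $\bar g$ be a mollification of $g_0$ at scale $B^{-20}$. It is $B^{21}$-Lipschitz, and $\|\bar g-g_0\|_1\le CB^{-19}$. A value of $\bar g$ depends on each $W_j$ only within distance $1$ of a known point, which gives (i).

The flux $\phi_0$ is $1$-Lipschitz on $[1,2]$ and vanishes at $1$. Extend it to a $2$-Lipschitz function supported in $[1,5/2]$, and let $\phi$ be a mollification at scale $B^{-39}$. Then $|\phi''|\le B^{40}$ and $\|\phi-\phi_0\|_\infty\le2B^{-39}$. By \eqref{eq:stability} and contraction, $\|\Scal_1^\phi\bar g-\Scal_1^{\phi_0}g_0\|_1\le CB^{-19}$. Together with \eqref{eq:readout2} this gives (ii).
\end{proof}

\section{Proof of Proposition \ref{prop:hard}}
\label{appx:B}

Let $\mu(G)$ be the size of a maximum matching of $G$. An \emph{adjacency query} $(v,\ell)$ returns the $\ell$th neighbor of $v$, or reports that there is none.

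\begin{lemma}[Theorem 2 of \cite{BRR}]
\label{lem:BRR}
There is an absolute constant $c_0>0$ with the following property. Fix $k\ge400$, let $\Delta$ be sufficiently large, and put $m=\Delta^k$. Any randomized algorithm that estimates $\mu(G)$ within $m/k$ with probability at least $0.51$, for every bipartite graph $G$ with $m$ vertices and maximum degree at most $\Delta$, makes at least $\Delta^{c_0k}$ adjacency queries.
\end{lemma}

The cited theorem gives the bound $\Delta^{\Omega(1/\epsilon)}$ for estimates in $[\mu(G)-\epsilon m,\mu(G)]$, whenever $\epsilon\le0.01$ and $\log^4m\le\Delta\le m^\epsilon$. We have taken $\epsilon=4/k$.

We first show that comparisons compute matchings. For a bipartite graph $H$, let $\df(H)$ be the number of left vertices minus $\mu(H)$.

\begin{lemma}
\label{lem:match}
Let the vertices of $H$ be cells of $\Gamma$. Let $a=1$ on left vertices, $a=-1$ on right vertices, and $a=0$ elsewhere. A round adds $a$ to $z$ and then visits all edges in any order, each time putting the smaller of the two entries at the left end and the larger at the right end. Starting from $z^0=0$, the state after $R$ rounds satisfies
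\[
\Big|\frac1{|\Gamma|}\sum_\xi z^R(\xi)_+-\frac{R\,\df(H)}{|\Gamma|}\Big|\le\sqrt R .
\]
\end{lemma}
\begin{proof}
Let $\Ccal$ be the convex cone of all $z$ with $z(v)\le z(w)$ for every edge with left end $v$ and right end $w$. While the edges are visited, left entries only decrease and right entries only increase. Hence $z^r\in\Ccal$ for all $r$. Let $z^*$ be the Euclidean projection of $a$ onto $\Ccal$. Then $\langle a-z^*,z\rangle\le0$ for $z\in\Ccal$, with equality at $z^*$. Sorting the ends of an edge does not increase the distance to any point of $\Ccal$. Therefore
\[
|z^{r+1}-(r+1)z^*|^2\le|(z^r-rz^*)+(a-z^*)|^2\le|z^r-rz^*|^2+|\Gamma| .
\]
So $|z^R-Rz^*|^2\le R|\Gamma|$, and it remains to show that $\sum z^*_+=\df(H)$.

By the K\"onig--Ore formula \cite{LP}, $\df(H)$ is the maximum of $\langle a,\one_U\rangle$ over the sets $U$ that contain all neighbors of their left vertices. These are the sets with $\one_U\in\Ccal$, and for them
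\[
\langle a,\one_U\rangle\le\langle z^*,\one_U\rangle\le\sum z_+^* .
\]
For $U=\{z^*>0\}$, both $\one_U$ and $z^*-t\one_U$ lie in $\Ccal$ when $t>0$ is small. So both inequalities are equalities for this $U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Let $G$ be as in Lemma \ref{lem:BRR}. Identify its vertex set with $V=(\Zbb/\Delta\Zbb)^k$.

\emph{Step 1: routing the edges.}
Consider the triples $(v,w,r)\in V^3$ with $v$ adjacent to $w$. Select each of them independently with probability $\Delta/m$. The route of a triple is $\pi_0,\dots,\pi_{2k+1}$, where
\[
\pi_i=(r_1,\dots,r_i,v_{i+1},\dots,v_k),\qquad\pi_{2k+1-i}=(r_1,\dots,r_i,w_{i+1},\dots,w_k)\qquad(0\le i\le k).
\]
Consecutive sites differ in at most one coordinate. Form a graph $H$ with layers $0,\dots,2k+1$. The first and last layers are copies of $V$. Each selected triple contributes a path from $v$ in the first layer to $w$ in the last, with a new vertex at site $\pi_i$ in each intermediate layer $i$. The even layers form the left side.

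Let $\mathcal L(i,\pi)$ be the list of selected triples with $\pi_i=\pi$. At most $\Delta m$ triples are eligible, so its expected length is at most $\Delta^2$. By Chernoff's bound it is longer than $3\Delta^2$ with probability at most $e^{-\Delta^2}$. An adjacent pair $(v,w)$ has no selected triple with probability at most $e^{-\Delta}$. Since $k$ is fixed, with probability $1-o(1)$ none of these events occurs. We work on that event.

The bipartite double cover of $G$ consists of two copies of $G$. The graph $H$ arises from it by duplicating edges and by inserting pairs of vertices into edges. Duplication leaves $\mu$ unchanged. Each insertion raises both $\mu$ and the number of left vertices by one. Hence
\begin{equation}
\label{eq:def}
\df(H)=m-2\mu(G).
\end{equation}
Place each vertex of $H$ in the cell of $\Gamma=V\times\Zbb/\Delta^3\Zbb$ whose first component is its site. The last coordinate encodes its layer and, for intermediate layers, its lexicographic position in its list. There is room because $3(2k+2)\Delta^2\le\Delta^3$. Every edge now lies in a \emph{plane}, meaning a set of $\Delta^4$ cells in which only one coordinate of $V$ and the last coordinate vary.

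\emph{Step 2: the program.}
We run $R=\Delta^8$ rounds of Lemma \ref{lem:match}, during which $|z|\le R$. An unconditional exchange between $\xi$ and $\xi+e$ takes two program steps: add $3R$ at $\xi+e$ and compare, then subtract $3R$ at $\xi$.

Take each of the $k$ families of parallel planes in turn, and order the cells of its planes along one fixed Hamiltonian path. For each ordered pair of distinct positions, do the following in all planes of the family at once. Bring the two entries next to each other by unconditional exchanges along the path. Compare them in those planes where the two positions are the left and right ends of an edge of $H$. Then undo the unconditional exchanges. Finally, split every operation into $4^{k+1}$ operations, one for each residue class.

The resulting schedule does not depend on $H$. Its length is at most $CR\Delta^{12}\le\Delta^{21}$, and all entries are bounded by $4R$. A cell query is answered by the lists at the sites that differ from the site of the cell in at most one coordinate. There are at most $C\Delta$ such lists.

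By Lemma \ref{lem:match}, an estimate of $\val$ within $1$ determines $\df(H)$ within $|\Gamma|(\sqrt R+1)/R\le2m/\Delta$. By \eqref{eq:def} it determines $\mu(G)$ within $m/\Delta\le m/k$.

\emph{Step 3: generating the lists on demand.}
Suppose $\mathcal L(i,\pi)$ is requested for the first time, with $i\le k$. There are exactly $\Delta m$ candidates $(v,\ell,r)$ with $1\le\ell\le\Delta$ and $(r_1,\dots,r_i,v_{i+1},\dots,v_k)=\pi$. They are known without looking at $G$. Mark each independently with probability $\Delta/m$. For each marked candidate, query the $\ell$th neighbor $w$ of $v$. Discard the candidate if $w$ does not exist. Discard it also if $(v,w,r)$ was eligible for a list generated earlier, since its status was decided then. Return the remaining triples, together with the previously selected triples that have $\pi_i=\pi$. For $i>k$, exchange the roles of $v$ and $w$.

Each triple is decided by one independent coin, at the first time it is eligible. The lists therefore have exactly the joint law of Step 1, for any adaptive order of requests. Each list costs $\Delta^2$ adjacency queries in expectation.

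Now take an algorithm that estimates $\val$ with $N$ cell queries, and run it on this simulation. It makes at most $CN\Delta^3$ adjacency queries in expectation. Abort if a list is longer than $3\Delta^2$ or if more than $N\Delta^4$ adjacency queries are needed. We obtain $\mu(G)$ within $m/k$ with probability at least $0.9-o(1)$. Lemma \ref{lem:BRR} gives $N\Delta^4\ge\Delta^{c_0k}$.
\end{proof}

\end{document}
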